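# Beyond Rényi Contraction: Optimal Agreement Distillation at Constant Success Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hommura Moore and Esposito used Rényi contraction to strengthen the hypercontractive converse for one-way agreement distillation. We determine how far such converses can be raised when the success probability is constant, samples are unlimited, and the sender has fair coins. For every memoryless source, a quantity built from single-letter rare events gives the optimal trade-off for a $k$-bit key, up to $O(k^{8/9})$ bits and $O(k^{-1/9})$ in probability, with absolute constants. On Z-channels with input probability about $2^{-k}$, the optimal communication can be $k/2+o(k)$ while the Rényi converses certify an arbitrarily small fraction of $k$. For a fixed source, we obtain a necessary and sufficient condition for the strong converse. It holds for Poisson thinning, where the Rényi converses are trivial. It fails for a Gaussian pair whose squared correlation is uniform and known to the receiver: there, success probability $p\in(0,1)$ costs $\min\{p,1/2\}k+o(k)$ bits.

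## I. Introduction

A strong data-processing inequality (SDPI) measures how much a channel shrinks a divergence. Since the work of Ahlswede and Gács [2], SDPIs and hypercontractivity have been standard tools for limiting what correlated observers can do. In *agreement distillation*, Alice extracts $k$ uniform bits from her samples and sends $m\approx ck$ bits to Bob, who must recover her output with probability $p$.

For a fixed finite source and constant $p\in(0,1)$, the optimal $c$ is $1-\eta_1$, where $\eta_1$ is the Kullback–Leibler (KL) SDPI constant. Achievability and the weak converse follow from [3], [4]. Liu, Cuff and Verdú [5] obtained the strong converse from hypercontractivity. Exponentially small $p$ was studied by Guruswami and Radhakrishnan [6] and Zhao [7], and large alphabets without communication by Chan, Mossel and Neeman [8]. Recently, Hommura Moore and Esposito [1] sharpened the finite-$k$ converse using Rényi SDPIs and binary inversion, and illustrated the gain on a rare-event Z-channel.

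Their example suggests looking for a converse that stays tight when the source has events as rare as $2^{-k}$. We find one. Let $P^*(k,m)$ be the best success probability when samples are unlimited and Alice may toss coins. We define a *rare-event profile* $\Pi_k$ from events and distributions on one letter, and prove that for every source,
$$\Pi_k(k-m+Ck^{8/9})-Ck^{-1/9}\le P^*(k,m)\le\Pi_k(k-m-Ck^{8/9})+Ck^{-1/9}.$$
The constant $C$ is absolute, so the source may depend on $k$. We then characterize the fixed sources that obey the strong converse, and solve three examples in which the bounds of [1] fall short by a linear number of bits. The error in probability is additive, so the result is not informative for $p\ll k^{-1/9}$. We do not claim that the error exponents are optimal.

The converse starts from a pathwise version of the usual tensorization proof for $\eta_1$ (cf. [10]). It then separates large from small increments, as in the limit theory of triangular arrays. Its main step shows that each large increment, although chosen adaptively, is dominated by the effect of conditioning one letter on one event. Martingale converses based on posterior decompositions also appear in [11], and a split into strongly and weakly biased coordinates for rare subsets of the cube appears in [12, §4.2]. Our protocol uses the position of a rare sample, as Hadar and Shayevitz [9] do for estimation, followed by Slepian–Wolf hashing.

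## II. Preliminaries

Logarithms written $\log$ are binary, and $x_+=\max\{x,0\}$. Until §IV-C, all constants hidden in $O(\cdot)$ are absolute.

### A. Markov kernels

A *source* is a law $\mu$ on $\mathsf X$, not a point mass, with a Markov kernel $K$ from $\mathsf X$ to $\mathsf Y$. Both spaces are standard Borel. Write $\rho=\mu K$ and $K^\star f(y)=\mathbb E[f(X)\mid Y=y]$ for $(X,Y)\sim\mu\otimes K$. If $f=d\nu/d\mu$, then $K^\star f=d(\nu K)/d\rho$.

If $\mu(A)>0$, let $\mu_A=\mu(\cdot\mid A)$ and $Y_A\sim\mu_AK$. The *surprise* of $A$ is the nonnegative random variable
$$S_A=-\log K^\star\mathbf 1_A(Y_A).$$
It measures how unlikely Bob considers $A$ when $A$ has occurred. The same notation applies to product sources.

### B. Rényi divergence, SDPI constants

Let $D_\alpha$ be the Rényi divergence, $D=D_1$, and $d_\alpha(p\|q)=D_\alpha(\mathrm{Bern}(p)\|\mathrm{Bern}(q))$. For $\alpha\ge1$, set
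$$\eta_\alpha=\eta_\alpha(\mu,K)=\sup_{0<D_\alpha(\nu\|\mu)<\infty}\frac{D_\alpha(\nu K\|\rho)}{D_\alpha(\nu\|\mu)}.$$
By [1, Lemma V.1], whose proof works on any alphabet, a protocol with $n$ samples, at most $ck$ message bits and success probability $p$ yields numbers $p',q$ with
$$p'\ge p,\qquad q\le2^{-(1-c)k},\qquad d_\alpha(p'\|q)\le k\,\eta_\alpha(\mu^{\otimes n},K^{\otimes n})\quad\text{for all }\alpha>1.\tag{1}$$
The binary-inversion, SDPI and hypercontractive converses in [1] all follow from (1). Note that $\eta_\alpha(\mu^{\otimes n},K^{\otimes n})\ge\eta_\alpha$.

For $\ell>0$, let $\eta^{[\ell]}$ be the supremum defining $\eta_1$, restricted to $D_\infty(\nu\|\mu)\le\ell$. If $\eta_{\chi^2}$ denotes the squared maximal correlation, then
$$\eta_{\chi^2}\le\eta^{[\ell]}\le\eta_1,\qquad\lim_{\ell\to\infty}\eta^{[\ell]}=\eta_1.\tag{2}$$
For the first inequality, use densities $1+tu$ with $u$ bounded and centered, and let $t\to0$. For the limit, condition $\nu$ on $\{d\nu/d\mu\le M\}$ and use lower semicontinuity of the output divergence as $M\to\infty$.

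Let $\phi(u)=u\ln u-u+1\ge0$. We will use
$$u\log u\le6\phi(u)\quad(u\ge2),\qquad\min\{u,2^\ell\}\log^2u\le O(\ell)\,\phi(u)\quad(u\ge0,\ \ell\ge2).\tag{3}$$
The first holds at $u=2$, and $u\log u/\phi(u)$ decreases for $u>1$. For the second, $u\log^2u/\phi(u)$ is bounded on $[0,2]$, while $\min\{u,2^\ell\}\log u\le\ell u$ for $u\ge2$.

## III. The rare-event profile

**Definition III.1.** A *$k$-allocation* consists of integers $w_0,\dots,w_N\ge0$ with sum $k$, where $0\le N\le2k^{1/3}$, and events $A_1,\dots,A_N\subset\mathsf X$ with $0<\mu(A_j)\le2^{-w_j}$. Its *gain* is
$$G=\eta^{[2k^{2/3}]}\,w_0+\sum_{j=1}^N(w_j-S_{A_j})_+,$$
where the surprises are independent. The *rare-event profile* is $\Pi_k(x)=\sup\mathbb P[G\ge x]$, the supremum being over all $k$-allocations.

Informally, $w_0$ key bits come from many mildly atypical samples, and $w_j$ bits come from the position of one sample in $A_j$. The gain counts the key bits that need not be sent.

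Fix $n$ and a law $\nu$ on $\mathsf X^n$ with $D_\infty(\nu\|\mu^{\otimes n})\le k$. Throughout this section, $(X^n,Y^n)\sim\nu\otimes K^{\otimes n}$ and
$$\Lambda=\log\frac{d(\nu K^{\otimes n})}{d\rho^{\otimes n}}(Y^n).$$

**Theorem III.2.** *There is an absolute constant $C$ such that, for every source, all $n,k\ge1$, every such $\nu$ and every real $x$,*
$$\mathbb P[\Lambda\ge x]\le\Pi_k(x-Ck^{8/9})+Ck^{-1/9}.$$

The proof uses two lemmas. Let $\mathcal F_i=\sigma(X^i,Y^i)$. Let $f_i$ be the conditional $\mu$-density of $X_i$ given $X^{i-1}$, and put $g_i=K^\star f_i$. Given $\mathcal F_{i-1}$, the pair $(X_i,Y_i)$ has law $(f_i\mu)\otimes K$. Jensen's inequality and the chain rule give
$$\int\phi(g_i)\,d\rho\le\mathsf D_i:=\int\phi(f_i)\,d\mu,\qquad\sum_i\mathbb E\,\mathsf D_i\le k.\tag{4}$$
For a threshold $L$, define the set of *jumps* and their weights by
$$J=\{i:f_i(X_i)>2^L\},\qquad w_i=\lfloor\log f_i(X_i)\rfloor\ \ (i\in J),\qquad W=\sum_{i\in J}w_i.$$
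These objects, and the functions $g_i$, are determined by $X^n$.

**Lemma III.3.** *Let $k\ge4$, $L\ge\sqrt k$, $1\le\Delta\le k$ and $\eta=\eta^{[2L]}$. With probability $1-O(kL/\Delta^2)$,*
$$W\le k+3\Delta,\qquad\Lambda\le\eta(k-W)+\sum_{i\in J}\log g_i(Y_i)+8\Delta.$$

*Proof.* Let $\bar g_i$ be the conditional $\rho$-density of $Y_i$ given $Y^{i-1}$, so that $\Lambda=\sum_i\log\bar g_i(Y_i)$. Since $\mathbb E[\bar g_i(Y_i)/g_i(Y_i)\mid\mathcal F_{i-1}]\le1$, the product of these ratios has mean at most one. Hence, except with probability $2^{-\Delta}$,
$$\Lambda\le\sum_i\log g_i(Y_i)+\Delta.\tag{5}$$

Put $f_i^0=f_i\mathbf 1\{f_i\le2^L\}$, $g_i^0=K^\star f_i^0$ and $\delta_i=1-\int f_i^0\,d\mu$. Then $g_i^0\le\min\{g_i,2^L\}$, and (3) gives $\delta_i\le6\mathsf D_i/L$. The variables
$$U_i=\mathbf 1\{i\notin J\}\log f_i(X_i),\qquad V_i=\mathbf 1\{i\notin J\}\log g_i(Y_i)$$
have conditional means $u_i=\int f_i^0\log f_i^0\,d\mu$ and $v_i=\int g_i^0\log g_i\,d\rho$ given $\mathcal F_{i-1}$. We claim that
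$$u_i\ge-2\delta_i,\qquad v_i\le\eta u_i+5\delta_i.\tag{6}$$
Jensen's inequality gives $u_i\ge(1-\delta_i)\log(1-\delta_i)\ge-2\delta_i$. From $\ln t\le t-1$ we get
$$v_i\le\int g_i^0\log g_i^0\,d\rho+2\delta_i.$$
If $1-\delta_i\ge2^{-L}$, then $f_i^0/(1-\delta_i)$ is a density bounded by $2^{2L}$. The definition of $\eta$ then gives
$$\int g_i^0\log g_i^0\,d\rho\le\eta u_i+(1-\eta)(1-\delta_i)\log(1-\delta_i)\le\eta u_i.$$
Otherwise this integral is at most $L2^{-L}\le\frac12\le\delta_i\le\eta u_i+3\delta_i$. This proves (6).

By (3), the conditional second moments of $U_i$ and $V_i$ are $O(L\mathsf D_i)$. By (4), the martingale sums $\sum(U_i-u_i)$ and $\sum(V_i-v_i)$ therefore have variance $O(kL)$. Both lie in $[-\Delta,\Delta]$ with probability $1-O(kL/\Delta^2)$. Also $\sum\delta_i\le\Delta$, except with probability $6k/(L\Delta)\le6kL/\Delta^2$. On these events, (6) yields
$$\sum U_i\ge-3\Delta,\qquad\sum V_i\le\eta\sum U_i+7\Delta.$$
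Finally, $\sum U_i+W\le\sum\log f_i(X_i)\le k$. Together with (5), this gives both assertions. ∎

From now until §IV-C, set
$$L=k^{2/3},\qquad\Delta=k^{8/9},\qquad\varepsilon=kL/\Delta^2=k^{-1/9},\qquad\eta=\eta^{[2L]}.$$
By enlarging the constants, we may assume that $k$ is large. Define the integer-valued functions
$$\psi_i=\min\{k^2,\lceil\log\max\{1,g_i\}\rceil\}.$$
The next lemma replaces each jump by a single-letter event.

**Lemma III.4.** *There are a number $\kappa=O(k^{4/9}\log k)$ and an event $E$, determined by $X^n$ and of probability at least $1-1/k$, with the following property. On $E$, each $i\in J$ with $w_i<2k$ admits a set $A_i\subset\mathsf X$ such that $0<\mu(A_i)\le2^{-w_i}$ and, for all $t$,*
$$K(\{\psi_i\ge t\}\mid X_i)\le\mathbb P[(w_i-S_{A_i})_+\ge t-\kappa]+O(k^{-4/9}).\tag{7}$$
*On the right, $w_i$ and $A_i$ are held fixed.*

*Proof.* Fix $i$ and $X^{i-1}$, and let $Q=\lceil k^{4/9}\rceil$. Give each $x$ with $2^L<f_i(x)<2^{2k}$ a label. The label records $\lfloor\log f_i(x)\rfloor$ and the quantiles
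$$\min\{t:K(\{\psi_i\le t\}\mid x)\ge j/Q\},\qquad j=1,\dots,Q.$$
It is measurable in $(X^{i-1},x)$ and takes at most $H=2k(k^2+1)^Q$ values. Call its level sets *cells*. For two points of one cell, the distribution functions of $\psi_i$ differ by at most $1/Q$ everywhere.

Call a cell $A$ *light* if $\int_Af_i\,d\mu\le\mathsf D_i/(Hk^2)$. Let $E$ be the event that no $X_i$ lies in a light cell. By (4), $\mathbb P(E^c)\le\sum_i\mathbb E\,\mathsf D_i/k^2\le1/k$.

Let $A$ be a cell that is not light, with $2^w\le f_i<2^{w+1}$ on $A$. Then
$$0<\mu(A)\le2^{-w},\qquad2^{w+1}\mu(A)>\frac{\mathsf D_i}{Hk^2}.$$
Let $B=\{g_i>Hk^3\max\{1,2^wK^\star\mathbf 1_A\}\}$. Since $g_i\ge2$ on $B$, (3) and (4) give
$$\mathbb P[Y_A\in B]=\int_B\frac{K^\star\mathbf 1_A}{\mu(A)}\,d\rho\le\frac{\int_Bg_i\,d\rho}{Hk^3\,2^w\mu(A)}\le\frac{6\mathsf D_i}{Hk^3\,2^w\mu(A)}\le\frac{12}k.$$
If $Y_A\notin B$, then $\psi_i(Y_A)\le(w-S_A)_++\kappa$, where $\kappa=1+\log(Hk^3)$.

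The law of $Y_A$ is a mixture of the laws $K(\cdot\mid x')$ with $x'\in A$. Hence, for every $x\in A$,
$$K(\{\psi_i\ge t\}\mid x)\le\mathbb P[\psi_i(Y_A)\ge t]+1/Q.$$
Taking $A_i$ to be the cell of $X_i$ proves (7). ∎

*Proof of Theorem III.2.* By (3) and (4), the probability that some $\log g_i(Y_i)$ exceeds $k^2$ is at most $6/k$. Outside that event, $\log g_i(Y_i)\le\psi_i(Y_i)$ for all $i$. With $E'=E\cap\{W\le k+3\Delta\}$, the two lemmas give
$$\mathbb P[\Lambda\ge x]\le\mathbb P\Big[E',\ \eta(k-W)+\sum_{i\in J}\psi_i(Y_i)\ge x-8\Delta\Big]+O(\varepsilon).$$

Condition on a value of $X^n$ in $E'$. Each jump has $L-1\le w_i<2k$, and $|J|\le W/(L-1)\le2k^{1/3}$. The functions $\psi_i$ are now fixed and the $Y_i$ are independent. We may therefore use (7) to replace the summands, one at a time, by independent variables $(w_i-S_{A_i})_+$. This lowers the threshold by $|J|\kappa=O(\Delta)$ and adds $O(|J|k^{-4/9})=O(\varepsilon)$ to the probability.

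If $W\le k$, the resulting sum is the gain of an allocation with $w_0=k-W$. If $W>k$, take $w_0=0$ and reduce the weights $w_i$ by a total of $W-k\le3\Delta$. The sum then exceeds the gain of this allocation by at most $3\Delta$. In both cases the conditional probability is at most $\Pi_k(x-O(\Delta))+O(\varepsilon)$. ∎

We obtain a rectangle bound, to be compared with [1, Corollary III.5].

**Corollary III.5.** *For an absolute constant $C$, if $\mu^{\otimes n}(A)\ge2^{-k}$ and $\rho^{\otimes n}(B)\le2^{-x}$, then*
$$(\mu\otimes K)^{\otimes n}(A\times B)\le\mu^{\otimes n}(A)\big[\Pi_k(x-Ck^{8/9})+Ck^{-1/9}\big].$$

*Proof.* Apply Theorem III.2 to $\nu=(\mu^{\otimes n})_A$, noting that $\mathbb P[Y^n\in B,\ \Lambda<x-\log k]\le1/k$. ∎

## IV. Case study: Agreement distillation

### A. Setting

Let $(X^n,Y^n)\sim(\mu\otimes K)^{\otimes n}$. From $X^n$ and private randomness, Alice computes an exactly uniform key $Z\in\{0,1\}^k$ and an $m$-bit message. Bob computes $\widehat Z$ from $Y^n$ and the message. Let $P^*(k,m)$ be the supremum of $\mathbb P[\widehat Z=Z]$ over all $n$ and all protocols.

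In [1], Alice is deterministic. If that model admits any protocol, then some power of $\mu$ has an event of probability $1/2$, so Alice can obtain fair bits from extra samples. Our protocols use only finitely many fair bits. The results below therefore also hold in the deterministic model whenever it is nonempty.

### B. A communication converse and a matching protocol

We first show how to realize the gain of an allocation.

**Lemma IV.1.** *Let $w\ge0$ be an integer and $0<\mu(A)\le2^{-w}$. From finitely many samples and fair bits, Alice can compute a uniform $w$-bit key $Z$, and Bob a probability vector $\pi$ on keys, such that with probability at least $1-2/k$,*
$$\log\big(2^w\pi(Z)\big)\ge(w-S)_+-\log(4k^2).$$
*Here $S$ has the law of $S_A$, and no communication is used.*

*Proof.* Let $M$ be the least power of two with $M\mu(A)\ge k$. Then $2^w$ divides $M$, and $M\mu(A)<2k$. Index $M$ samples by $\mathbb Z/M\mathbb Z$. Alice picks a uniform starting point and takes the first index $I$ from there, in cyclic order, with $X_I\in A$. If there is none, which has probability at most $e^{-k}$, she takes the starting point. By cyclic symmetry, $Z=I\bmod2^w$ is uniform.

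Put $a_i=K^\star\mathbf 1_A(Y_i)$. Given that a sample in $A$ was found, $S=-\log a_I$ has the law of $S_A$. Otherwise let $S$ be an independent copy of $S_A$. Bob sets
$$\pi(z)=2^{-w-1}+\frac{\sum_{i\equiv z\ (\mathrm{mod}\ 2^w)}a_i}{2\sum_ia_i},$$
or takes $\pi$ uniform if the denominator vanishes. Since $\mathbb E\sum a_i<2k$, we have $\sum a_i\le2k^2$ except with probability $1/k$. Outside the two exceptional events, $2^w\pi(Z)\ge\max\{1/2,\,2^{w-S}/(4k^2)\}$. ∎

**Lemma IV.2.** *For $0\le w\le k$, there are $b\geq 1$ and $A\subset\mathsf X^b$ such that $0<\mu^{\otimes b}(A)\le2^{-w}$, and $w-S_A\ge\eta w-O(\Delta)$ with probability $1-O(\varepsilon)$.*

*Proof.* Choose a law $\nu$ on $\mathsf X$ with $0<D_\infty(\nu\|\mu)\le2L$ for which $d=D(\nu\|\mu)$ and $d'=D(\nu K\|\rho)$ satisfy $d'\ge(\eta-1/k)d$. Since $d\le2L\le2\Delta$, some integer $b$ satisfies $w+2\Delta\le bd\le w+4\Delta$.

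Work under $(\nu\otimes K)^{\otimes b}$. Let $F$ be the density of $\nu^{\otimes b}$ with respect to $\mu^{\otimes b}$, let $T=\lfloor\log F(X^b)\rfloor$, and let $\omega(\cdot\mid Y^b)$ be the posterior law of $T$. With probability $1-O(\varepsilon)$,
$$|\log F(X^b)-bd|\le\Delta,\qquad\log K^\star F(Y^b)\ge bd'-\Delta,\qquad\omega(T\mid Y^b)\ge k^{-2}.\tag{8}$$
Indeed, both logarithms have variance $O(kL)$ by (3). The first condition leaves at most $2\Delta+2$ values of $T$, and each contributes at most $k^{-2}$ to the failure probability of the third.

By averaging, (8) holds with conditional probability $1-O(\varepsilon)>0$ given $T=j$, for some $j$. Necessarily $w\le j\le bd+\Delta$. Put $A=\{2^j\le F<2^{j+1}\}$. Then $\mu^{\otimes b}(A)\le2^{-w}$ and $(\mu^{\otimes b})_A\le2(\nu^{\otimes b})_A$. So (8) also holds with probability $1-O(\varepsilon)$ when the input law is $(\mu^{\otimes b})_A$. Finally,
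$$K^\star\mathbf 1_A\ge2^{-j-1}K^\star(F\mathbf 1_A)=2^{-j-1}\,\omega(j\mid\cdot)\,K^\star F.$$
Under (8), this gives $S_A\le b(d-d')+O(\Delta)\le(1-\eta)w+O(\Delta)$. ∎

**Theorem IV.3.** *There is an absolute constant $C$ such that, for every source and all integers $k\ge1$ and $m\ge0$,*
$$\Pi_k(k-m+Ck^{8/9})-Ck^{-1/9}\le P^*(k,m)\le\Pi_k(k-m-Ck^{8/9})+Ck^{-1/9}.$$

*Proof.* Consider any protocol. Given $Z=z$, the law $\nu$ of $X^n$ satisfies $D_\infty(\nu\|\mu^{\otimes n})\le k$, and the corresponding $\Lambda$ equals $k+\log\mathbb P[Z=z\mid Y^n]$. For each $Y^n$, Bob has at most $2^m$ possible outputs. Those with posterior probability below $2^{-m}/k$ have total posterior mass at most $1/k$. Thus
$$\mathbb P[\widehat Z=Z]\le\mathbb P[\Lambda\ge k-m-\log k]+1/k.\tag{9}$$
Applying Theorem III.2 for each $z$ gives the upper bound.

For the lower bound, fix an allocation, and let $A_0$ be the event given by Lemma IV.2 for $w_0$. Run Lemma IV.1 independently for $(A_j,w_j)$, $0\le j\le N$, using blocks of samples for $j=0$. Let $Z$ be the concatenated key and $\pi$ the product of Bob's vectors. With probability $1-O(\varepsilon)$,
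$$\log\big(2^k\pi(Z)\big)\ge G-O(\Delta).$$
For large $C$, the key therefore lies in the list $\{z:\pi(z)\ge k2^{-m}\}$ with probability at least $\mathbb P[G\ge k-m+C\Delta]-O(\varepsilon)$.

The list has at most $2^m/k$ entries. Alice sends the image of $Z$ under a uniformly random map to $\{0,1\}^m$, and Bob outputs a list entry with that image. Another entry collides with $Z$ with probability at most $1/k$. Some fixed map does at least as well. ∎

### C. The strong converse

Now fix the source. We say that it obeys the *strong converse* if $P^*(k,\lfloor ck\rfloor)\to0$ for all $0<c<1-\eta_1$.

Call $\theta\in[0,1]$ *admissible* if, for some $\delta>0$, there are events $A\subset\mathsf X$ of arbitrarily small positive probability with
$$\mathbb P\big[S_A\le(1-\theta)\log(1/\mu(A))\big]\ge\delta.$$
Let $\eta_{\rm rare}$ be the supremum of the admissible $\theta$, or zero if there is none, as happens for finite $\mathsf X$. With $a=\log(1/\mu(A))=D_\alpha(\mu_A\|\mu)$, such events satisfy
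$$2^{(\alpha-1)D_\alpha(\mu_AK\|\rho)}=\mathbb E\,2^{(\alpha-1)(a-S_A)}\ge\delta\,2^{(\alpha-1)\theta a}.$$
Letting $a\to\infty$ shows that $\eta_{\rm rare}\le\eta_\alpha$ for all $\alpha>1$. Whether this extends to $\alpha=1$ decides the strong converse.

**Theorem IV.4.** *Fix a source and $c\in(0,1)$, and write $P_k=P^*(k,\lfloor ck\rfloor)$.*

*(a) If $c>1-\eta_1$, then $P_k\to1$.*

*(b) If $c>1-\eta_{\rm rare}$, then $\limsup P_k>0$.*

*(c) If $c<1-\max\{\eta_1,\eta_{\rm rare}\}$, then $P_k\to0$.*

*In particular, the strong converse holds if and only if $\eta_{\rm rare}\le\eta_1$.*

*Proof.* We apply Theorem IV.3 in each case. For (a), take $w_0=k$ and use (2).

For (b), choose an admissible $\theta>1-c$. For each corresponding event $A$, take $A_1=A$ and $w_1=k=\lfloor\log(1/\mu(A))\rfloor$. Then $G\ge\theta k-1$ with probability at least $\delta$.

For (c), choose $\max\{\eta_1,\eta_{\rm rare}\}<\theta<1-c$. In any allocation, the terms with $j\ge1$ and $w_j<\sqrt k$ contribute at most $2k^{5/6}$. If $w_j\ge\sqrt k$, the inequality $(w_j-S_{A_j})_+>\theta w_j$ forces $S_{A_j}\le(1-\theta)\log(1/\mu(A_j))$. Since $\theta$ is not admissible, this has probability $o(1)$, uniformly in $A_j$. Hence $\mathbb E(G-\theta k)_+=o(k)$ uniformly over allocations, and Markov's inequality finishes the proof. ∎

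Under a moment condition, a failure of the strong converse requires exponentially many samples.

**Proposition IV.5.** *Suppose that $\imath=\log\frac{d(\mu\otimes K)}{d(\mu\otimes\rho)}$ exists and $\mathbb E\,2^{\lambda\imath(X,Y)}<\infty$ for some $\lambda>0$. If $c<1-\eta_1$, then protocols with $m\le ck$ and $n=2^{o(k)}$ have success probability tending to zero.*

*Proof.* Fix a small $\delta>0$. Given $Z$, apply Lemma III.3 with $\Delta=\delta k$ and $L=\delta^3k$. Given $(Z,X^n)$, the variable $g_i(Y_i)2^{-\imath(X_i,Y_i)}$ has mean at most one. Markov's inequality, applied to these variables and to $2^{\lambda\imath(X_i,Y_i)}$, shows that with probability $1-o(1)$,
$$\max_i\log g_i(Y_i)\le(1+1/\lambda)\log(nk)=o(k).$$
On the event of the lemma, $|J|=O(\delta^{-3})$. Thus $\Lambda\le(\eta_1+9\delta)k$ with probability $1-O(\delta)-o(1)$. Use (9) and let $\delta\to0$. ∎

### D. Examples

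**Example IV.6 (Rare-event Z-channel).** We modify [1, Example V.8] by making the detection probability a free parameter. Let $X\sim\mathrm{Bern}(t)$, $K(1|0)=0$ and $K(1|1)=\tau$. Fix $\tau\in(0,1)$ and $\sigma>0$, and let $a:=\log(1/t)=\sigma k+o(k)$.

The kernel is a mixture of the identity and a constant kernel, so $\eta_1\le\tau$ by convexity. Also $\eta_{\chi^2}=\tau(1-t)/(1-\tau t)$. Hence $\eta^{[\ell]}\to\tau$ uniformly in $\ell$. For large $k$, only the event $\{1\}$ can carry a positive weight. Its surprise is zero with probability $\tau$ and at least $a$ otherwise. Therefore
$$G=(\tau+o(1))w_0+\sum_{j\ge1}w_j\xi_j,\qquad w_j\le a\ \ (j\ge1),$$
with independent $\xi_j\sim\mathrm{Bern}(\tau)$. Define
$$\Psi(\theta)=\sup\mathbb P\Big[\tau v_0+\sum_{j\ge1}v_j\xi_j\ge\theta\Big],$$
over finite probability vectors with $v_j\le\sigma$ for $j\ge1$. After rescaling and rounding the weights, Theorem IV.3 gives
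$$P^*(k,\lfloor ck\rfloor)\longrightarrow\Psi(1-c)$$
whenever $\Psi$ is continuous at $1-c$. Agreement distillation thus becomes Csóka's problem of choosing stakes in simultaneous bets [13], with a cap on the stakes.

Take $\sigma=1$ and $\tau=1/2$. The choice $t=1-2^{-2^{-k}}$ makes the deterministic model of [1] nonempty. The sum defining $\Psi$ is symmetric about $1/2$, so $\Psi(\theta)=1/2$ for $1/2<\theta\le1$, attained at $v_1=1$. For $\theta\le1/2$, the choice $v_0=1$ gives $\Psi(\theta)=1$. Hence *every success probability $p\in(1/2,1)$ costs $k/2+o(k)$ bits*.

We now show that (1) cannot exclude any $c\in(1-\tau/p,1)$. Take $p'=p$ and $q=p2^{-(1-c)k}$, and set
$$\lambda=\alpha-1,\qquad B_\alpha=\lambda^{-1}\log(1-\tau+\tau2^{\lambda a})\ge\tau a,\qquad\gamma=\frac{(1-c)kp}{\tau a}.$$
Then $\gamma$ tends to a limit below one. Convexity of $x\mapsto\log(1-p+p2^x)$, and then of $x\mapsto2^x$, gives
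$$\lambda d_\alpha(p\|q)\le\log\big(1-p+p2^{\lambda(1-c)k}\big)\le\gamma\log\big(1-p+p2^{\lambda a\tau/p}\big)\le\gamma\lambda B_\alpha.$$
Testing the SDPI on the point mass at $1$ gives
$$a\eta_\alpha\ge d_\alpha(\tau\|\tau t)\ge B_\alpha+\log(1-\tau).$$
So $k\eta_\alpha\ge(1-o(1))B_\alpha$ uniformly in $\alpha$, and (1) holds for large $k$ and every $n$.

The converses of [1] therefore certify a fraction of at most $1-1/(2p)+o(1)$. This is $1/3$ at $p=3/4$ and tends to zero as $p\downarrow1/2$, whereas the optimal fraction is $1/2$ throughout.

**Example IV.7 (Gaussian pair with random correlation).** Let $X,\zeta$ be standard normal and $R$ uniform on $(0,1)$, all independent. Bob observes $Y=(R,V)$, where $V=\sqrt R\,X+\sqrt{1-R}\,\zeta$. We show that
$$P^*(k,\lfloor ck\rfloor)\longrightarrow\begin{cases}c,&0<c<1/2,\\1,&1/2<c<1.\end{cases}\tag{10}$$

Given $R=r$, Nelson's inequality [14] states that $\|K^\star f\|_{1+\lambda}\le\|f\|_{1+r\lambda}$ for $\lambda>0$. Letting $\lambda\to0$ for bounded densities and averaging over $r$ gives $\eta^{[\ell]}\le1/2$. The test function $X$ gives $\eta_{\chi^2}\ge1/2$. By (2), $\eta^{[\ell]}=\eta_1=1/2$, and Theorem IV.4(a) gives the second case of (10).

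Let $c<1/2$. If $0<\mu(A)\le2^{-w}$, Nelson's inequality for $\mathbf 1_A$ yields
$$\mathbb E[2^{-\lambda S_A}\mid R=r]\le\mu(A)^{\lambda(1-r)/(1+r\lambda)}\le2^{-\lambda(1-r-\lambda)w}.$$
Thus $(w-S_A)_+\le Rw+\lambda w+\lambda^{-1}\log k$, except with probability $1/k$. Take $\lambda=k^{-1/3}$. Uniformly over allocations, with probability $1-o(1)$,
$$\frac Gk\le\frac12+\sum_{j\ge1}\frac{w_j}k\Big(R_j-\frac12\Big)+o(1),$$
where the $R_j$ are independent and uniform.

By Proschan's theorem [15], i.i.d. variables $U_j$ with a symmetric log-concave density satisfy $\mathbb P[\sum v_jU_j\ge x]\le\mathbb P[U_1\ge x]$ whenever $x>0$, $v_j\ge0$ and $\sum v_j\le1$. With Theorem IV.3, this gives $P^*(k,\lfloor ck\rfloor)\le c+o(1)$.

For the reverse inequality, take $w_1=k$ and $A=(x,\infty)$ with $\mu(A)=2^{-k}$. Let $\bar\Phi$ be the normal tail function. When $X\in A$,
$$K^\star\mathbf 1_A(Y)=\bar\Phi\Big(\frac{x-\sqrt R\,V}{\sqrt{1-R}}\Big)\ge\bar\Phi\big(\sqrt{1-R}\,x+|\zeta|\big).$$
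Since $x^2\le2k\ln2$, we get $S_A\le(1-R)k+O(\sqrt k\,(1+\zeta^2))$. Hence $G\ge Rk-o(k)$ with probability tending to one, which proves (10).

So success probability $p\in(0,1)$ costs $\min\{p,1/2\}k+o(k)$ bits, and the strong converse fails. The last estimate also shows that $\eta_{\rm rare}=1$, so $\eta_\alpha=1$ for all $\alpha>1$. Finally, $2^{\imath}\le(1-R)^{-1/2}e^{V^2/2}$, and $V$ is standard normal and independent of $R$. Proposition IV.5 thus applies with $\lambda=1/2$: with only $2^{o(k)}$ samples, the first limit in (10) drops to zero.

**Example IV.8 (Poisson thinning).** Let $X\sim\mathrm{Poi}(1)$ and $K(\cdot|x)=\mathrm{Bin}(x,\tau)$, with $\tau\in(0,1)$. The squared correlation of $X$ and $Y$ is $\tau$, so $\eta_1\ge\tau$. Yu's thinning lemma [16] states that, if $\nu$ has finite mean $s$, then
$$D(\nu K\|\mathrm{Poi}(\tau s))\le\tau D(\nu\|\mathrm{Poi}(s)).$$
Adding the identity $D(\mathrm{Poi}(\tau s)\|\rho)=\tau D(\mathrm{Poi}(s)\|\mu)$ gives $D(\nu K\|\rho)\le\tau D(\nu\|\mu)$. Thus $\eta_1=\tau$.

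If $\mu(A)\to0$, then $x=\min A\to\infty$, $\mu_A(\{x\})\to1$, and $a=\log(1/\mu(A))\sim x\log x$. Hence $Y_A/x\to\tau$ in probability, and with probability tending to one,
$$a-S_A\le\log\frac1{\rho(Y_A)}=(\tau+o(1))a.$$
Therefore $\eta_{\rm rare}\le\tau$. By Theorem IV.4, every success probability $p\in(0,1)$ costs $(1-\tau)k+o(k)$ bits.

On the other hand, the input $x$ is left unchanged with probability $\tau^x$. For fixed $\alpha>1$, this outcome alone gives $D_\alpha(\delta_xK\|\rho)\ge\log x!-O(x)$, while $D_\alpha(\delta_x\|\mu)=\log x!+O(1)$. Hence $\eta_\alpha=1$, and (1) always holds with $p'=1$ and $q=2^{-k}$. For small $\tau$, almost the whole key must be sent, although the Rényi converses give zero.

At $\tau=1/2$, this source and that of Example IV.7 have the same $\eta_\alpha$ for every $\alpha\ge1$. For $0<c<1/2$, their success probabilities tend to $0$ and $c$ respectively. No converse depending only on these constants can therefore be tight for both.

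## AI Statement

This paper, including its proofs, was written by an AI system. No step relies on numerical computation.
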